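# Contextual bandits with quasi-concave rewards, and the price of the reduction to scalar bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with $D$ rewards, where the goal is to maximize a function $f$ of the average reward vector. Do et al. (2023) reduce this problem to a scalar-reward bandit when $f$ is concave and Lipschitz, at an additive cost of order $\sqrt T$. We improve both the hypothesis and the conclusion of their theorem. First, we give an anytime reduction for every $f$ with closed convex superlevel sets, with no concavity or continuity. It drives the average reward to the set of outcomes that are at least as good as the optimum, and loses a factor $O(\sqrt{D\ln T})$ over the scalar rate. We prove that the factor $\sqrt D$ is unavoidable, even for Lipschitz $f$, and that for Lipschitz $f$ it disappears when the horizon is known. Second, for smooth concave $f$, we show that the additive cost against the best actions in hindsight is $O(\ln T)$ with high probability, which is optimal. We apply the results to fair ranking.

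## 1 Introduction

A recommender system is judged on several long-run quantities at once, such as user satisfaction and the exposure of each item. Contextual bandits with concave rewards (CBCR) model this by applying a concave function $f$ to the average $\hat s_T$ of $T$ reward vectors. The main theorem of Do et al. (2023, Thm. 2) reduces CBCR to an ordinary contextual bandit. Suppose that $f$ is concave, $L$-Lipschitz and $C$-smooth, and that rewards lie in a set of diameter $D_{\mathcal K}$. If a learner has regret $R_T^{\rm scal}$ on the scalar rewards $\langle\nabla f(\hat s_{t-1}),r_t\rangle$, then with probability $1-\delta$,

$$
f^*-f(\hat s_T)\le \frac{R_T^{\rm scal}+LD_{\mathcal K}\sqrt{2T\ln(1/\delta)}+\tilde C\ln(eT)}{T},\qquad \tilde C=\frac{CD_{\mathcal K}^2}{2}. \tag{1}
$$

Here $f^*$ is the value of the best policy. Smoothing extends the result to nonsmooth concave Lipschitz functions.

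Many objectives are not covered. A worst-group click-through rate is not concave, logarithmic Nash welfare is not Lipschitz, and a hard fairness requirement is not continuous. All three are *quasi-concave*: a mixture of two outcomes is no worse than the worse of the two. We show that this property alone is enough for a reduction.

- **A reduction for all quasi-concave objectives (Theorem 2).** Given any scalar learner with a known regret bound, we bring $\hat s_T$ close to $\{f\ge f^*\}$ at all times and in any norm. The rate is the scalar rate times $O(\sqrt{D\ln T})$. The algorithm accesses $f$ through only $O(D\ln^2T)$ queries, each asking for the best outcome under one linear constraint.
- **The price of the reduction (Theorems 3 and 4).** For Lipschitz $f$ in the Euclidean norm and a known horizon, the factor drops to $O(\sqrt{\ln T})$. For an unknown horizon, no algorithm avoids the factor $\sqrt D$, up to logarithms.
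- **A sharper bound under the original assumptions (Theorem 5).** Against the best actions for the realized contexts, the $\sqrt T$ term in (1) can be replaced by $\frac{\tilde C}2\ln(1/\delta)$. The remaining $\ln T$ term is necessary.

**Related work.** Concave objectives and convex constraints were studied by Agrawal & Devanur (2014), and by Agrawal et al. (2016) for finite policy classes. For contextual bandits with linear constraints, Slivkins et al. (2024) use regression oracles under Slater's condition. Guo et al. (2025) and Ben Yahmed (2026) remove that condition with optimistic estimates. We borrow from optimistic methods the idea of aiming only at outcomes at least as good as the optimum. They obtain such outcomes from confidence sets, which a general scalar learner does not provide.

Reaching a *known* convex set with a scalar learner is a standard use of approachability (Blackwell, 1956; Abernethy et al., 2011; Miryoosefi et al., 2019). Our target depends on the unknown $f^*$. Best approachable sets in a nested family are studied, for vector-valued games, by Mannor et al. (2014) and in *Optimization subject to Approachability* (2026). Narasimhan et al. (2022) optimize ratio and constrained metrics by bisection and ellipsoid methods. They work in a batch setting, where trial solutions do not count toward the result.

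Our algorithm combines approximate center-of-gravity cuts (Grünbaum, 1960; Bertsimas & Vempala, 2004) with moves in a local ellipsoid, as in Abernethy et al. (2008) and the entropic barrier of Bubeck & Eldan (2015). We know of no earlier reduction from quasi-concave objectives to an arbitrary scalar contextual learner.

For smooth concave objectives, rates of order $\ln T/T$ *in expectation* are known without bandit feedback (Agrawal & Devanur, 2015; Kotłowski et al., 2024). Yang et al. (2026) obtain $\tilde O(1/T)$ for generalized-mean welfare in online allocation. Theorem 5 is a dimension-free, time-uniform, high-probability bound that holds for every scalar learner.

## 2 Maximization of quasi-concave rewards in contextual bandits

**Notation.** We fix a norm $\|\cdot\|$ on $\mathbb R^D$, with associated distance $\operatorname{dist}$. The unit ball of the dual norm is $\mathcal G$.

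**Setting.** We use the model of Do et al. (2023). At round $t$, the learner sees an i.i.d. context $x_t\sim P$ and picks an action $a_t$ in a compact set $\mathcal A\subseteq\mathbb R^K$. Given $(x_t,a_t)$, the reward $r_t\in\mathbb R^D$ is drawn independently of the past, with mean $\mu(x_t)a_t$. Both $P$ and $\mu$ are unknown. All rewards and their means lie in a known compact convex set $\mathcal K$ of diameter $D_{\mathcal K}>0$.

The set of achievable means is

$$
\mathcal S=\{\mathbb E_{x\sim P}[\mu(x)\pi(x)] : \pi \text{ a policy with values in }\operatorname{conv}\mathcal A\}.
$$

It is convex and compact (Do et al., 2023, Lemma 7).

**Assumption A.** The objective $f:\mathcal K\to\mathbb R\cup\{-\infty\}$ has closed convex superlevel sets. Equivalently, it is upper semicontinuous and quasi-concave.

Let $s^*$ maximize $f$ on $\mathcal S$, let $\pi^*$ be a policy with mean $s^*$, and let $f^*=f(s^*)$. The vectors $w_t=\mu(x_t)\pi^*(x_t)\in\mathcal K$ are i.i.d. with mean $s^*$.

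**Example 1 (Worst-group rate).** Let $z_j\ge0$ and $z'_j\ge0$ be the clicks and impressions of group $j$. The function $f(z,z')=\max\{\lambda\in[0,1]:z_j\ge\lambda z'_j\ \forall j\}$ satisfies Assumption A. In general it is neither concave nor continuous.

**Example 2 (Fair exposure).** Let $z_1,\dots,z_m$ be item exposures and $z_{m+1}$ the user utility. Assumption A holds for the Nash objective $z_{m+1}+\beta\sum_{i\le m}\ln z_i$ with $\beta>0$. It also holds for the objective equal to $z_{m+1}$ when $\min_{i\le m}z_i\ge\frac45\max_{i\le m}z_i$, and to $-\infty$ otherwise.

**The learning problem.** Define

$$
\hat s_T=\frac1T\sum_{t\le T}r_t,\qquad R_T=f^*-f(\hat s_T),\qquad \mathcal U=\{z\in\mathcal K:f(z)\ge f^*\}.
$$

For discontinuous $f$, noise alone can make $R_T$ infinite, so we bound $\operatorname{dist}(\hat s_T,\mathcal U)$. If $f$ is $L$-Lipschitz on $\mathcal K$, then $R_T\le L\operatorname{dist}(\hat s_T,\mathcal U)$. For a Lipschitz objective under feasible convex constraints, this distance controls both the loss and the constraint violation.

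A *scalar learner* $\mathfrak A$ receives $x_t$ and a weight vector $g_t$ at each round, chooses $a_t$, and observes the feedback. The weights are *predictable*: they are determined before $x_t$ is drawn. Its regret is

$$
R_n^{\rm scal}=\sum_{t\le n}\Big(\max_{a\in\mathcal A}\langle g_t,\mu(x_t)a\rangle-\langle g_t,r_t\rangle\Big).
$$

**Assumption B.** There is a known function $\overline R\ge0$ with the following property. For every $\delta\in(0,1)$, every $n$ and all predictable weights in $\mathcal G$, the learner $\mathfrak A(\delta)$ satisfies $R_n^{\rm scal}\le\overline R(n,\delta)$ with probability at least $1-\delta$. Moreover, $\overline R(n,\delta)/\sqrt n$ is nondecreasing in $n$ and nonincreasing in $\delta$.

Bounds of this kind are the ones used together with (1); see Section 4. We write

$$
B(n,\delta)=\overline R(n,\delta)+D_{\mathcal K}\sqrt{n\ln(1/\delta)},\qquad \delta_T=\frac{\delta}{4T^3}.
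$$

Thus $B(T,\delta)/T$ is, up to constants, the rate that (1) gives for a 1-Lipschitz linear objective.

## 3 A general reduction and its price

### 3.1 Reduction from quasi-concave to scalar rewards

There are two difficulties. We must find points of the unknown set $\mathcal U$, and every round spent searching for them remains in the average $\hat s_T$.

**1: Finding points of $\mathcal U$.** Every run of the scalar learner yields a halfspace that contains $s^*$.

**Lemma 1.** *Under Assumption B, for every $n$ and all predictable weights in $\mathcal G$, a run of $\mathfrak A(\delta)$ satisfies $\sum_{t\le n}\langle g_t,s^*-r_t\rangle\le B(n,\delta)$ with probability at least $1-2\delta$.*

For a set $H$ defined by one linear inequality, let $\mathrm{Best}(H)$ be a maximizer of $f$ on $\mathcal K\cap H$. If this intersection is empty, let it be any point of $\mathcal K$. Whenever $s^*\in H$, we have $\mathrm{Best}(H)\in\mathcal U$. We collect such points in a finite set $Y$, so that $\operatorname{conv}Y\subseteq\mathcal U$.

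**2: Steering the average.** For $g\in\mathcal G$, let

$$
\phi_{t,Y}(g)=t\min_{y\in Y}\langle g,y-\hat s_t\rangle .
$$

This function is concave. By the minimax theorem, its maximum over $\mathcal G$ is

$$
\Phi(t,Y)=t\operatorname{dist}(\hat s_t,\operatorname{conv}Y).
$$

Blackwell's strategy would take the maximizer of $\phi_{t,Y}$ as the next weight. However, $\operatorname{conv}Y$ may be unreachable, and adding one point to $Y$ may barely lower $\Phi$. We instead choose weights near the *center of mass* of $\exp(\eta\phi_{t,Y})$. A failed attempt to reach $\operatorname{conv}Y$ then removes a constant fraction of this mass.

For $N=1,2,4,\dots$, epoch $N$ consists of rounds $N+1,\dots,2N$. With $\kappa=1/5000$, its parameters are

$$
J_N=\frac{4D\ln(eN)}{\kappa},\qquad n_N=\Big\lceil \frac N{J_N}\Big\rceil,\qquad B_N=B(n_N,\delta_N),\qquad \eta_N=\frac\kappa{B_N}.
$$

We omit the index $N$ when the epoch is fixed.

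> **Algorithm 1.** Play any action at round 1 and set $Y=\{\mathrm{Best}(\mathbb R^D)\}$. Divide each epoch $N$ into phases. A phase that starts after round $\tau$ runs as follows.
>
> 1. Let $y$ be a point of $\operatorname{conv}Y$ closest to $\hat s_\tau$.
> 2. Let $\nu$ be the distribution on $\mathcal G$ with density proportional to $\exp(\eta\phi_{\tau,Y})$. Let $c$ and $\Sigma$ be its mean and covariance, and set $\mathcal E(\alpha)=\{c+\alpha\Sigma^{1/2}u:\|u\|_2\le1\}$. Choose an ellipsoid $\Gamma=\{c'+Au:\|u\|_2\le1\}$ with $\mathcal E(1/8)\subseteq\Gamma\subseteq\mathcal E(1/6)$.
> 3. Start a new copy of $\mathfrak A(\delta_N)$ and set $u=0$. At each round $t>\tau$, give it the weight $g_t=c'+Au$ and play its action. Then replace $u$ by the projection of $u+A^\top(y-r_t)/(D_{\mathcal K}\sqrt n)$ on the Euclidean unit ball.
> 4. Let $Q_t=\sum_{i=\tau+1}^t\langle g_i,y-r_i\rangle$ and $M_t=\sum_{i=\tau+1}^t(y-r_i)$. End the phase at the first $t$ such that **(a)** $Q_t\ge2B$, or **(b)** $\|A^\top M_t\|_2\ge16B$, or **(c)** $t=\min\{\tau+n,2N\}$.
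> 5. Add $\mathrm{Best}(H)$ to $Y$, where $H=\{z:\sum_{i=\tau+1}^t\langle g_i,z-r_i\rangle\le B\}$.

Lemma 8 in Appendix A shows that $\Gamma\subseteq\mathcal G$, so the weights are admissible. Step 2 needs the first two moments of an explicit log-concave density only to constant relative accuracy, so they can be estimated by sampling (Lovász & Vempala, 2007).

**Theorem 2.** *Under Assumptions A and B, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $T\ge1$,*

$$
\operatorname{dist}(\hat s_T,\mathcal U)\le c_0\sqrt{D\ln(eT)}\;\frac{\overline R(T,\delta_T)+D_{\mathcal K}\sqrt{T\ln(1/\delta_T)}}{T},
$$

*where $c_0$ is a universal constant. On the same event, it calls $\mathrm{Best}$ at most $O(D\ln^2(eT))$ times in the first $T$ rounds.*

The algorithm uses no value or gradient of $f$. A designer who can name a preferred outcome under a linear constraint need not write down an objective. Theorem 2 therefore bears on two directions that Do et al. (2023) leave open, namely constraints and the elicitation of $f$.

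*Proof sketch (full proof in Appendix A).* We track the logarithm $\Psi$ of the mass of $\exp(\eta\phi_{t,Y})$, which is within $D\ln(eN)$ of $\eta\Phi$. No phase increases $\Psi$ by more than a constant.

A phase that stops early decreases $\Psi$ by a constant. Under rule (b), the average has moved in a favorable direction. Under rule (a), the new point of $Y$ cuts $\nu$ near its center. Only $J+1$ phases per epoch can fail to stop early, so $\Phi$ grows by $O(JB)$ per epoch. Summing over epochs gives the result. ∎

### 3.2 The role of the dimension and the horizon

In the rest of the paper, the norm is Euclidean. When $f$ is Lipschitz and $T$ is known, a descent through the superlevel sets of $f$ removes the dependence on $D$.

**Theorem 3.** *Under Assumptions A and B, let $f$ be $L$-Lipschitz on $\mathcal K$. Given $T$ and $L$, Algorithm 2 of Appendix B.1 satisfies, with probability at least $1-\delta$,*

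$$
R_T\le22L\sqrt{\ln(eT)}\;\frac{B(T,\delta_T)}{T}.
$$

For concave $f$, the doubling trick would make this bound anytime. For quasi-concave $f$ it fails, because a mixture of epochs may be only as good as the worst one. The next theorem shows that every other method fails too.

**Theorem 4.** *Let $K\ge2\cdot10^6$, $D=K+1$, $T_1=16K^8$ and $T_2=16K^{10}$. There are a set $\mathcal K\subseteq\mathbb R^D$ of diameter $\sqrt3$, a 1-Lipschitz quasi-concave $f$, and a family of $K$ instances with the following properties.*

1. *One scalar learner satisfies Assumption B on all the instances, with $\overline R(n,\delta)=46\sqrt{n\ln(4K/\delta)}$.*
2. *For every algorithm, even one that knows $f$ and the family, there are an instance and a time $T\in\{T_1,T_2\}$ such that*

$$
\mathbb P\Big(R_T\ge10^{-3}\sqrt{(D-1)/T}\Big)\ge\frac1{10}.
$$

On this family, at constant confidence and for $T\in\{T_1,T_2\}$, Theorem 2 gives $R_T=O(\sqrt{D/T}\ln D)$. It is therefore optimal up to a logarithm. Theorem 3 gives $O(\ln D/\sqrt T)$ at either horizon, provided that it is told which one. Knowing the horizon is thus worth a factor of nearly $\sqrt D$. The proof is in Appendix B.2.

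### 3.3 The case of smooth concave $f$

We now return to the assumptions and the algorithm behind (1). Consider the value of the best actions for the realized contexts,

$$
f_T^+=\max_{\pi_1,\dots,\pi_T\in\operatorname{conv}\mathcal A}f\Big(\frac1T\sum_{t\le T}\mu(x_t)\pi_t\Big),
$$

and the linearized value of the optimal policy on those contexts,

$$
\bar f_T=f^*+\frac1T\sum_{t\le T}\langle\nabla f(s^*),w_t-s^*\rangle .
$$

Do et al. (2023, Lemma 9) compare $f_T^+$ with $f^*$ at a further cost of order $1/\sqrt T$. We show that this fluctuation and the one in (1) nearly cancel.

**Theorem 5.** *Let $f$ be concave with $C$-Lipschitz gradient on $\mathcal K$, where $C>0$. Let $g_t=\nabla f(\hat s_{t-1})$ with $\hat s_0\in\mathcal K$. For every scalar learner, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$
f_T^+-f(\hat s_T)\le\bar f_T-f(\hat s_T)\le\frac{R_T^{\rm scal}+\tilde C\ln(eT)+\frac{\tilde C}{2}\ln(1/\delta)}{T}.
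$$

The difference $f^*-\bar f_T$ is an average of centered i.i.d. variables and does not depend on the algorithm. Bounding it by Hoeffding's inequality recovers (1), up to constants and the $\tilde C\ln(1/\delta)$ term, with $\|\nabla f(s^*)\|_2$ in place of $L$. So the $\sqrt T$ term in (1) measures the randomness of the contexts, and the reduction itself costs only a logarithm. That logarithm is needed.

**Proposition 6.** *There is a problem with $D=2$, a concave 1-smooth $f$, known $\mu$ and noiseless rewards, so that $R_T^{\rm scal}=0$ is achievable, with the following property. For every algorithm and every $T$, some context distribution gives*

$$
\mathbb E[f_T^+-f(\hat s_T)]\ge\frac{\ln(T/3)-3}{12T}.
$$

Both proofs are in Appendix C.

## 4 Applications to multi-armed bandits and fair ranking

**General reward functions.** Consider $K$ arms, realizable rewards, and an online regression oracle with nondecreasing regret $R_{\rm oracle}$. The analysis of SquareCB (Foster & Rakhlin, 2020) in Do et al. (2023, App. H) uses only that the weights are predictable and bounded. It gives Assumption B with

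$$
\overline R(n,\delta)=O\Big(\sqrt{Kn\big(R_{\rm oracle}(n)+D_{\mathcal K}^2\ln(2n/\delta)\big)}\Big).
$$

For every objective satisfying Assumption A, Theorem 2 then gives

$$
\operatorname{dist}(\hat s_T,\mathcal U)=\tilde O\Big(\sqrt{DK(R_{\rm oracle}(T)+D_{\mathcal K}^2)/T}\Big).
$$

**Fairness of exposure.** In the ranking model of Do et al. (2023, Sec. 4), there are $m$ items whose values $v_i(x)$ are linear in $d$ features. Position weights are unknown, nonincreasing, and zero beyond rank $\bar k$. The $D=m+1$ rewards are the item exposures and the user utility.

Their scalar learner sorts items by $g_{t,i}+g_{t,m+1}\hat v_{t,i}$, where $\hat v_{t,i}$ is an upper confidence bound, and it assumes $g_{t,m+1}>0$. We substitute the lower confidence bound when $g_{t,m+1}<0$. Then $g_{t,m+1}(\hat v_{t,i}-v_i(x_t))$ still lies between zero and the length of the confidence interval. Apart from predictability and boundedness, this is the only property of the weights used in their proof (App. I).

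Treating the norm bounds on features and parameters as constants, Assumption B therefore holds with $\overline R(n,\delta)=O(d\bar k\sqrt n\ln(2n/\delta))$. In this model $D_{\mathcal K}\le\bar k+1$, so Theorem 2 gives the following.

**Corollary 7.** *In this ranking model, for every $f$ satisfying Assumption A, with probability at least $1-\delta$ and for all $T$,*

$$
\operatorname{dist}(\hat s_T,\mathcal U)=O\big(d\bar k\sqrt{m/T}\,\ln^{3/2}(2T/\delta)\big).
$$

This covers both objectives of Example 2. For the Nash objective with $f^*>-\infty$, exposures are bounded away from zero on $\mathcal U$. Hence $f$ is Lipschitz near $\mathcal U$, and $R_T=\tilde O(1/\sqrt T)$ for large $T$, with an instance-dependent constant.

## 5 Conclusion

A scalar contextual bandit learner suffices to optimize any objective with closed convex superlevel sets. The price is $\sqrt D$ up to logarithms in general, and a logarithmic factor for Lipschitz objectives with a known horizon. For smooth concave objectives it is an additive $\Theta(\ln T)$.

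Unlike the Frank-Wolfe reduction, Algorithms 1 and 2 restart the scalar learner and need a bound on its regret. The constant in Theorem 2 is also large, so Frank-Wolfe remains preferable when $f$ is concave and Lipschitz. Removing these drawbacks, and closing the logarithmic gap between Theorems 2 and 4, are open problems.

## A Proofs for Section 3.1

In this appendix the norm is arbitrary.

### A.1 Preliminaries

*Proof of Lemma 1.* Since $\pi^*(x_t)\in\operatorname{conv}\mathcal A$, we have $\sum_t\langle g_t,w_t-r_t\rangle\le R_n^{\rm scal}$. The terms $\langle g_t,s^*-w_t\rangle$ are martingale differences, each in a predictable interval of length at most $D_{\mathcal K}$. By the Azuma–Hoeffding inequality, their sum is at most $D_{\mathcal K}\sqrt{n\ln(1/\delta)/2}$ with probability $1-\delta$. A union bound with Assumption B concludes. ∎

We use three facts from Lovász & Vempala (2007, Sec. 5). If $X$ is a real log-concave variable with mean 0 and variance 1, then:

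- its density is at most 1;
- $\mathbb P(X\le0)\ge1/e$;
- $\mathbb P(|X|>x)\le e^{1-x}$ for all $x\ge0$.

We also use that linear images of log-concave distributions are log-concave.

**Lemma 8.** *In step 2 of Algorithm 1, the following hold.*

1. *Every closed halfspace that meets $\Gamma$ has $\nu$-mass at least $1/5$.*
2. *$\Gamma\subseteq\mathcal G$, and $\|A^\top v\|_2\le\|v\|$ for all $v$.*
3. *If $v^\top\Sigma v\le1/49$, then $\ln\mathbb E_\nu e^{\langle g-c,v\rangle}\le v^\top\Sigma v$.*

*Proof.* The distribution $\nu$ is log-concave and full-dimensional. For $v\ne0$, set $\theta=\sqrt{v^\top\Sigma v}$ and $X=\langle g-c,v\rangle/\theta$ with $g\sim\nu$.

(1) A halfspace with outer normal $v$ that meets $\mathcal E(1/6)$ contains $\{X\le-1/6\}$. This set has mass at least $1/e-1/6>1/5$.

(2) A point outside $\mathcal G$ lies in a closed halfspace of mass zero, so $\Gamma\subseteq\mathcal G$ by (1). For $\|u\|_2\le1$, both $c'+Au$ and $c'-Au$ belong to the symmetric convex set $\mathcal G$. Hence $Au\in\mathcal G$, which gives $\|A^\top v\|_2\le\|v\|$.

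(3) The tail bound gives $\mathbb E|X|^k\le e\,k!$. For $\theta\le1/7$, it follows that

$$
\mathbb Ee^{\theta X}\le1+\frac{\theta^2}2+\frac{e\theta^3}{1-\theta}\le1+\theta^2 .\qquad∎
$$

Fix an epoch $N$. Since $\ln(1/\delta_N)>1$, we have $B\ge D_{\mathcal K}\sqrt n\ge D_{\mathcal K}$. Define

$$
\Lambda=D\ln(eN)=\frac{\kappa J}4,\qquad
\Psi(t,Y)=\ln\Big(\frac1{\operatorname{vol}\mathcal G}\int_{\mathcal G}e^{\eta\phi_{t,Y}(g)}\,dg\Big).
$$

Adding a point to $Y$ cannot increase $\phi_{t,Y}$, $\Phi$ or $\Psi$.

**Lemma 9.** *For $N\le t\le2N$ and finite nonempty $Y\subseteq\mathcal K$,*

$$
\eta\Phi(t,Y)-\Lambda\le\Psi(t,Y)\le\eta\Phi(t,Y).
$$

*Proof.* The upper bound is immediate. Let $g^0$ maximize $\phi_{t,Y}$. The set $(1-\frac1N)g^0+\frac1N\mathcal G$ is contained in $\mathcal G$ and has relative volume $N^{-D}$. Since $\phi_{t,Y}$ is concave and $|\phi_{t,Y}|\le2ND_{\mathcal K}$, it is at least $\Phi(t,Y)-4D_{\mathcal K}$ on this set. Thus $\Psi\ge\eta\Phi-4\eta D_{\mathcal K}-D\ln N$. Finally, $4\eta D_{\mathcal K}\le4\kappa\le D$. ∎

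### A.2 Analysis of one phase

Call a phase *short* if it ends at a time $t<\min\{\tau+n,2N\}$. A short phase ends by rule (a) or rule (b).

**Lemma 10.** *Consider a phase that starts after round $\tau$ with the set $Y$.*

1. *At every round $t$ of the phase, $\Psi(t,Y)\le\Psi(\tau,Y)+4\kappa$.*
2. *If the phase is short, ends at $t$, and adds a point $y'\in H$, then $\Psi(t,Y\cup\{y'\})\le\Psi(\tau,Y)-2\kappa$.*

*Proof.* Fix a round $t$ of the phase. Write $M=M_t$ and $\sigma=\eta\sqrt{M^\top\Sigma M}$.

**Step 1: Consequences of the stopping rules.** In one round, each of $Q$ and $\|A^\top M\|_2$ changes by at most $D_{\mathcal K}\le B$. The phase did not stop before $t$, so

$$
Q_t\le3B,\qquad \|A^\top M\|_2\le17B.
$$

Comparing the widths of $\mathcal E(1/8)\subseteq\Gamma\subseteq\mathcal E(1/6)$ in direction $M$ gives

$$
\frac\sigma8\le\eta\|A^\top M\|_2\le\frac\sigma6. \tag{2}
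$$

In particular, $\sigma\le136\kappa\le1/32$.

The update of $u$ is online gradient ascent on the unit ball. It starts at 0 and runs for at most $n$ rounds, with step $1/(D_{\mathcal K}\sqrt n)$ and gradients of norm at most $D_{\mathcal K}$. Its regret is therefore at most $D_{\mathcal K}\sqrt n\le B$. Hence $\max_{g\in\Gamma}\langle g,M\rangle\le Q_t+B\le4B$. Since $\Gamma\supseteq\mathcal E(1/8)$,

$$
\eta\langle c,M\rangle\le4\kappa-\frac\sigma8. \tag{3}
$$

**Step 2: Change of the potential.** Let $Y'\supseteq Y$ be a finite subset of $\mathcal K$, and put

$$
\rho(g)=\exp\big(\eta\phi_{\tau,Y'}(g)-\eta\phi_{\tau,Y}(g)\big)\in(0,1].
$$

Because $y\in\operatorname{conv}Y'$, we have $\phi_{t,Y'}(g)\le\phi_{\tau,Y'}(g)+\langle g,M\rangle$. Therefore

$$
\begin{aligned}
\Psi(t,Y')-\Psi(\tau,Y)&\le\eta\langle c,M\rangle+\ln\mathbb E_\nu\big[\rho(g)e^{\eta\langle g-c,M\rangle}\big]\\
&\le\eta\langle c,M\rangle+\tfrac12\ln\mathbb E_\nu e^{2\eta\langle g-c,M\rangle}+\tfrac12\ln\mathbb E_\nu\rho ,
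\end{aligned}
$$

where the second line uses Cauchy–Schwarz and $\rho^2\le\rho$. By Lemma 8(3), the middle term is at most $2\sigma^2\le\sigma/16$. With (3), we obtain

$$
\Psi(t,Y')-\Psi(\tau,Y)\le4\kappa-\frac\sigma{16}+\frac12\ln\mathbb E_\nu\rho. \tag{4}
$$

Taking $Y'=Y$ proves the first claim. From now on, the phase is short and ends at $t$, and $Y'=Y\cup\{y'\}$.

**Step 3: Rule (b).** Here (2) gives $\sigma\ge96\kappa$. The right side of (4) is then at most $-2\kappa$.

**Step 4: Rule (a).** Let $\bar g\in\Gamma$ be the average weight of the phase. Since $y'\in H$ and $Q_t\ge2B$,

$$
(t-\tau)\langle\bar g,y'-y\rangle=\sum_{i=\tau+1}^t\langle g_i,y'-r_i\rangle-Q_t\le-B .
$$

The phase is short, so $t-\tau\le n-1<N/J\le\tau/J$. Hence $\tau\langle\bar g,y'-y\rangle\le-JB$. The choice of $y$ gives $\tau\langle\bar g,y-\hat s_\tau\rangle\le\Phi(\tau,Y)$. Adding the two inequalities,

$$
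\tau\langle\bar g,y'-\hat s_\tau\rangle\le\Phi(\tau,Y)-JB .
$$

Let $W=\{g:\langle g-\bar g,y'-\hat s_\tau\rangle\le0\}$. It contains $\bar g$, so $\nu(W)\ge1/5$ by Lemma 8(1). For $g\in W\cap\mathcal G$, the last display and Lemma 9 give

$$
\eta\phi_{\tau,Y'}(g)\le\eta\tau\langle g,y'-\hat s_\tau\rangle\le\eta\Phi(\tau,Y)-\kappa J\le\Psi(\tau,Y)-3\Lambda .
$$

Integrating over $W\cap\mathcal G$ yields $\mathbb E_\nu[\rho\mathbf 1_W]\le e^{-3\Lambda}\le e^{-3}$. Thus $\mathbb E_\nu\rho\le\frac45+e^{-3}<0.85$. The right side of (4) is at most $4\kappa-0.08\le-2\kappa$. ∎

### A.3 Proof of Theorem 2

**The good event.** A phase of epoch $N$ has at most $N$ possible starting times and $N$ possible lengths. Apply Lemma 1 to each pair, conditionally on the history at the starting time. If the phase stops earlier, continue its copy of $\mathfrak A$ fictitiously with zero weights. The total failure probability is at most

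$$
\sum_{N=1,2,4,\dots}2N^2\delta_N=\delta.
$$

Outside this failure event, every set $H$ in step 5 contains $s^*$, because $B(\cdot,\delta_N)$ is nondecreasing. Every added point then belongs to $H\cap\mathcal U$, and the initial point belongs to $\mathcal U$.

Let $Y_t$ be the set after round $t$, and let $\Phi_t=\Phi(t,Y_t)$. By convexity of $\mathcal U$,

$$
T\operatorname{dist}(\hat s_T,\mathcal U)\le\Phi_T .
$$

**One epoch.** At most $N/n+1\le J+1$ phases of epoch $N$ are not short. More precisely, at any time $t\in[N,2N]$, at most $J$ phases have reached length $n$, and at most one other phase is unfinished or was ended by the epoch. Let $q_{N,t}$ be the number of short phases of this epoch completed by time $t$. Lemma 10 gives

$$
\Psi(t,Y_t)\le\Psi(N,Y_N)+4\kappa(J+1)-2\kappa q_{N,t}.
$$

Apply Lemma 9 on both sides and divide by $\eta$. Since $\Lambda+4\kappa\le\kappa J$,

$$
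\Phi_t\le\Phi_N+(5J_N-2q_{N,t})B_N. \tag{5}
$$

Convexity of the distance also gives the trivial bound $\Phi_t\le\Phi_N+ND_{\mathcal K}$.

**Summing over epochs.** Let $b=B(T,\delta_T)/\sqrt T\ge D_{\mathcal K}$ and $J_T=4D\ln(eT)/\kappa$. For $N<T$, Assumption B gives $B_N\le b\sqrt{n_N}$. There are two cases.

- If $N\ge J_N$, then $n_N\le2N/J_N$. By (5), the increase of $\Phi$ in epoch $N$ is at most $5b\sqrt{2J_NN}$.
- If $N<J_N$, the trivial bound gives an increase of at most $b\sqrt{J_NN}$.

Since $\Phi_1\le D_{\mathcal K}$,

$$
\Phi_T\le D_{\mathcal K}+5b\sqrt{2J_T}\sum_{N<T}\sqrt N\le26\,b\sqrt{J_TT},
$$

where the sum runs over powers of two. This proves the bound with $c_0=3700$.

**Number of queries.** By (5), epoch $N$ has at most $\frac52J_N+(\Phi_N-\Phi_{2N})/(2B_N)$ short phases. The sequence $B_N$ is nondecreasing and $\Phi\ge0$, so summation by parts gives

$$
\sum_{N<T}\frac{\Phi_N-\Phi_{2N}}{B_N}\le\frac{\Phi_1}{B_1}\le1.
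$$

The epochs $N<T$ therefore contain $O(\sum_{N<T}J_N)=O(D\ln^2(eT))$ phases. Each phase makes one query. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 3

Let $b=B(T,\delta_T)/\sqrt T\ge D_{\mathcal K}$ and $\epsilon=6b\sqrt{\ln(eT)/T}$.

> **Algorithm 2.** Phase $j=0,1,\dots$ uses the level $\lambda_j=\max_{\mathcal K}f-jL\epsilon$, the set $U_j=\{f\ge\lambda_j\}$, and a new copy of $\mathfrak A(\delta_T)$. Number its rounds $i=1,2,\dots$ and set $g_1=0$. At round $i$:
>
> 1. Choose $y_i\in\arg\min_{y\in U_j}\langle g_i,y\rangle$, and play the action of $\mathfrak A$ for the weight $g_i$.
> 2. Let $g_{i+1}$ be the projection of $g_i+2(y_i-r_i)/(D_{\mathcal K}\sqrt i)$ on the unit ball.
> 3. End the phase if $M_i=\sum_{l\le i}(y_l-r_l)$ satisfies $\|M_i\|_2>4b\sqrt i$.

With probability at least $1-\delta$, every phase satisfies, at each of its rounds $n$ up to the horizon,

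$$
\sum_{i\le n}\langle g_i,s^*-r_i\rangle\le b\sqrt n,\qquad \operatorname{dist}\Big(\frac1n\sum_{i\le n}r_i,\mathcal S\Big)\le\frac{2b}{\sqrt n}. \tag{6}
$$

The first bound is Lemma 1. For the second, the conditional mean of $r_i$ given the previous rounds lies in the convex set $\mathcal S$. A Euclidean martingale $Z_n$ with increments bounded by $D_{\mathcal K}$ satisfies $\mathbb P(\|Z_n\|_2\ge x)\le2e^{-x^2/(2nD_{\mathcal K}^2)}$ (Pinelis, 1994, Thm. 3.5). So each bound in (6) fails with probability at most $2\delta_T$. We take a union bound over at most $T^2$ pairs of starting time and length.

Online gradient ascent with these steps has regret at most $3D_{\mathcal K}\sqrt n$ (Hazan, 2016, Thm. 3.1). Thus

$$
\|M_n\|_2\le\sum_{i\le n}\langle g_i,y_i-r_i\rangle+3b\sqrt n .
$$

If $\lambda_j\le f^*$, then $s^*\in U_j$ and $\langle g_i,y_i\rangle\le\langle g_i,s^*\rangle$. By (6), such a phase never ends. Let $k$ be the phase containing round $T$. It follows that $\lambda_k\ge f^*-L\epsilon$, and that $\lambda_j-f^*>(k-1-j)L\epsilon$ for $j<k$.

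Let $n_j$ be the length of phase $j$, truncated at the horizon. The stopping rule gives $\|M_{n_j}\|_2\le5b\sqrt{n_j}$. By (6), the average of the $y_i$ in this phase is within $7b/\sqrt{n_j}$ of $\mathcal S$. This average belongs to $U_j$, so Lipschitz continuity gives $\lambda_j-f^*\le7Lb/\sqrt{n_j}$. For $j\le k-2$, we get

$$
\sqrt{n_j}\le\frac{7b}{(k-1-j)\epsilon}.
$$

Use $n_j\le T$ for the last two phases, and $k\le T$ for the harmonic sum. Summing over all rounds,

$$
\Big\|\sum_{t\le T}(y_t-r_t)\Big\|_2\le10b\sqrt T+\frac{35b^2\ln(eT)}{\epsilon}.
$$

The average of all the $y_t$ lies in the convex set $U_k$. Therefore

$$
R_T\le L\epsilon+\frac LT\Big(10b\sqrt T+\frac{35b^2\ln(eT)}\epsilon\Big)\le22Lb\sqrt{\frac{\ln(eT)}T}.\qquad∎
$$

### B.2 Proof of Theorem 4

**Construction.** Set

$$
\gamma=10^{-3},\qquad h=K^7,\qquad \Delta=\sqrt{K/T_1}=\frac1{4\sqrt h},\qquad \epsilon=\frac{\gamma\Delta}K=\gamma\sqrt{K/T_2}.
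$$

There is one context and there are $K$ arms. Let $\mathcal K$ be the product of the probability simplex of $\mathbb R^K$ and $[0,1]$. In instance $k\in\{1,\dots,K\}$, arm $i$ returns $(e_i,\xi)$, where $\xi$ is Bernoulli with mean $\frac12-\Delta\mathbf 1\{i<k\}$. Define

$$
V_k=\{z\in\mathcal K:z_D\ge\tfrac12,\ z_{k+1}=\dots=z_K=0\},\qquad
f(z)=-\min_{1\le k\le K}\max\{k\epsilon,\operatorname{dist}(z,V_k)\}.
$$

The function $f$ is 1-Lipschitz. The set $\{f\ge-\lambda\}$ is the union over $k\le\lambda/\epsilon$ of the convex sets $\{\operatorname{dist}(\cdot,V_k)\le\lambda\}$. These sets are nested, so $f$ is quasi-concave. In instance $k$, the mean of arm $k$ lies in $V_k$, so $f^*\ge-k\epsilon$.

**Proof of claim 2.** Write $\mathbb P_k$ for the law under instance $k$. We may suppose that $\mathbb P_K(R_{T_1}\ge\gamma\Delta)<1/10$, since otherwise the claim holds. Let $n_i$ be the number of pulls of arm $i$ by time $T_1$.

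We have $f(z)\le z_D-\frac12$ on $\mathcal K$. In instance $K$, the event $R_{T_1}<\gamma\Delta$ therefore implies $\hat s_{T_1,D}>\frac12-2\gamma\Delta$. By Azuma–Hoeffding, except with probability $e^{-2\gamma^2K}<0.02$,

$$
T_1\hat s_{T_1,D}\le \frac{T_1}2-\Delta\sum_{i<K}n_i+\gamma\Delta T_1 .
$$

With probability at least $0.88$, we thus have $\sum_{i<K}n_i\le3\gamma T_1=0.048\,hK$. On this event, $n_K\ge h$, and at least 95% of the indices $k<K$ satisfy $n_k<h$. Averaging over $k$, some $k<K$ satisfies

$$
\mathbb P_K(n_k<h,\ n_K\ge h)\ge0.8 .
$$

Fix this $k$. Let $E$ be the event that the arms above $k$ together reach $h$ pulls by time $T_1$, and do so before arm $k$ reaches $h$ pulls. Then $\mathbb P_K(E)\ge0.8$.

Stop the history when either count reaches $h$, or at $T_1$ if that comes first. The stopped history determines $E$. Instances $k$ and $K$ differ only on arms $k,\dots,K-1$, which it pulls at most $2h$ times. By the chain rule, the KL divergence of the stopped law under $\mathbb P_K$ from that under $\mathbb P_k$ is at most $2h\cdot4\Delta^2=1/2$. Pinsker's inequality gives $\mathbb P_k(E)\ge0.3$.

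On $E$, coordinates $k+1,\dots,K$ of $\hat s_{T_2}$ sum to at least $h/T_2$. For every $j\le k$, it follows that

$$
\operatorname{dist}(\hat s_{T_2},V_j)\ge\frac{h}{T_2\sqrt K}=\frac\Delta4\ge K\epsilon .
$$

Hence $f(\hat s_{T_2})\le-(k+1)\epsilon$ on $E$. In instance $k$, we conclude that $R_{T_2}\ge\epsilon$ with probability at least $0.3$.

**Proof of claim 1.** Let $\ell=\ln(4K/\delta)$. The learner maintains the posterior on $k$ under the uniform prior. At round $t$ it computes:

- a posterior median $\hat k$;
- an arm $\hat\imath$ with the largest $g_t$-weighted mean in instance $\hat k$;
- the set $I$ of arms whose weighted mean in instance $\hat k$ is within $\Delta$ of the largest;
- the arms $i^-=\max\{i\in I:i<\hat k\}$ and $i^+=\min\{i\in I:i\ge\hat k\}$, each replaced by $\hat\imath$ if undefined.

It plays each of $i^-$ and $i^+$ with probability $q_t=\min\{\frac12,\sqrt{\ell/t}/\Delta\}$, and plays $\hat\imath$ with the remaining probability.

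Let $k$ be the true instance. Call arm $i$ *mispredicted* if $\mathbf 1\{i<\hat k\}\ne\mathbf 1\{i<k\}$. The weighted means in instances $k$ and $\hat k$ differ only on mispredicted arms, and there they differ by a common amount of size at most $\Delta$. Hence $I$ contains every optimal arm, and every arm of $I$ is $2\Delta$-optimal.

If $\hat\imath$ is suboptimal, then $\hat\imath$ or an optimal arm is mispredicted. The mispredicted arms form the interval $[k,\hat k)$ or $[\hat k,k)$, so one of $i^-$ and $i^+$ is mispredicted as well.

We next count the rounds in which the played arm is mispredicted. Let $p_t$ be the true law of $\xi_t$ for that arm, and $\bar p_t$ its posterior predictive law. Set $\alpha_t=\sum_\xi\sqrt{p_t(\xi)\bar p_t(\xi)}$. The product

$$
\prod_{t\le n}\alpha_t^{-1}\sqrt{\bar p_t(\xi_t)/p_t(\xi_t)}
$$

has mean 1, and the uniform prior gives $\prod_{t\le n}\bar p_t(\xi_t)/p_t(\xi_t)\ge1/K$. By Markov's inequality, $\sum_{t\le n}\ln(1/\alpha_t)\le\ell$ with probability at least $1-\delta/4$.

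When the played arm is mispredicted, at least half of the posterior mass is wrong about it. Then $\mathrm{TV}(p_t,\bar p_t)\ge\Delta/2$. Since $\alpha_t^2\le1-\mathrm{TV}(p_t,\bar p_t)^2$, we get $\ln(1/\alpha_t)\ge\Delta^2/8$. So there are at most $8\ell/\Delta^2$ such rounds.

Let $Z_t$ indicate such a round, and let $\zeta_t$ be its probability given the past. The process $\exp\sum_t(\zeta_t/2-Z_t)$ is a supermartingale. Except with further probability $\delta/4$, we thus have

$$
\sum_{t\le n}\zeta_t\le2\sum_{t\le n}Z_t+2\ell\le\frac{18\ell}{\Delta^2}.
$$

Let $X$ count the rounds $t\le n$ in which $\hat\imath$ is suboptimal. In each of them $\zeta_t\ge q_n$. If $q_n<\frac12$, this gives $X\le18\sqrt{n\ell}/\Delta$. If $q_n=\frac12$, then $X\le n\le2\sqrt{n\ell}/\Delta$. The sum of the conditional expected regrets is therefore at most

$$
2\Delta X+4\Delta\sum_{t\le n}q_t\le44\sqrt{n\ell}.
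$$

By Azuma–Hoeffding, $R_n^{\rm scal}$ exceeds this sum by at most $2\sqrt{n\ell}$, except with probability $\delta/4$. ∎

## C Proofs for Section 3.3

### C.1 Proof of Theorem 5

Let $g^*=\nabla f(s^*)$. First-order optimality and Do et al. (2023, Lemma 1) give

$$
\mathbb E\langle g^*,w_t\rangle=\max_{s\in\mathcal S}\langle g^*,s\rangle=\mathbb E\max_{a\in\mathcal A}\langle g^*,\mu(x_t)a\rangle .
$$

Hence $\langle g^*,w_t\rangle=\max_a\langle g^*,\mu(x_t)a\rangle$ almost surely. Bounding $f$ by its tangent at $s^*$ then gives $f_T^+\le\bar f_T$.

We follow the Frank-Wolfe telescoping argument of Berthet & Perchet (2017) and Do et al. (2023), but keep the slack in the concavity inequality:

$$
\beta_t=f(\hat s_{t-1})+\langle g_t,s^*-\hat s_{t-1}\rangle-f^*\ge0 .
$$

Since $\hat s_t=\hat s_{t-1}+(r_t-\hat s_{t-1})/t$, smoothness gives

$$
tf(\hat s_t)-(t-1)f(\hat s_{t-1})\ge f^*+\beta_t+\langle g_t,r_t-s^*\rangle-\frac{\tilde C}t .
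$$

Sum over $t$, and use $\sum_t\langle g_t,w_t-r_t\rangle\le R_T^{\rm scal}$. We obtain

$$
T\big(\bar f_T-f(\hat s_T)\big)\le R_T^{\rm scal}+\tilde C\ln(eT)+\sum_{t\le T}X_t,\qquad X_t=\langle g^*-g_t,w_t-s^*\rangle-\beta_t. \tag{7}
$$

It remains to show that the slack $\beta_t$ absorbs the fluctuations of the first term of $X_t$. For every $z\in\mathcal K$, smoothness at $s^*$ and concavity at $\hat s_{t-1}$ give

$$
f^*+\langle g^*,z-s^*\rangle-\tfrac C2\|z-s^*\|_2^2\le f(z)\le f^*+\beta_t+\langle g_t,z-s^*\rangle. \tag{8}
$$

Condition on the rounds before $t$, and let $P'$ be any distribution for $x_t$. The point $z=\mathbb E_{P'}w_t$ lies in $\mathcal K$, and $\|z-s^*\|_2\le D_{\mathcal K}\mathrm{TV}(P',P)$. By (8) and Pinsker's inequality,

$$
\mathbb E_{P'}X_t\le\frac C2\|z-s^*\|_2^2\le\frac{\tilde C}2\,\mathrm{KL}(P'\|P).
$$

The Gibbs variational formula now gives

$$
\ln\mathbb E_Pe^{2X_t/\tilde C}=\sup_{P'}\Big\{\frac2{\tilde C}\mathbb E_{P'}X_t-\mathrm{KL}(P'\|P)\Big\}\le0 .
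$$

So $\exp(\frac2{\tilde C}\sum_{t\le T}X_t)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, we have $\sum_{t\le T}X_t\le\frac{\tilde C}2\ln(1/\delta)$ for all $T$. Substituting in (7) concludes. ∎

### C.2 Proof of Proposition 6

Contexts take values in $\{-1,1\}$, with unknown mean $p$. An action is a number $u\in[-1,1]$, encoded as the vector $(1,u,u^2)$. The reward is $r=(x-u,-u^2/2)$, and $f(z)=z_2-z_1^2/2$.

Let $\bar x$ be the average context. The constant action $\bar x/2$ has value $-\bar x^2/4$, so

$$
\mathbb Ef_T^+\ge-\frac{p^2}4-\frac1{4T}.
$$

For any algorithm, the inequality $-z_1^2/2\le p^2/8-pz_1/2$ gives

$$
\mathbb Ef(\hat s_T)\le-\frac{p^2}4-\frac1{2T}\sum_{t\le T}\mathbb E\Big(u_t-\frac p2\Big)^2 .
$$

Draw $p$ uniformly from $[-1,1]$. Then $u_t+\frac12$ estimates the uniformly distributed Bernoulli parameter $(1+p)/2$ from $t$ samples. Its mean squared error is at least the Bayes risk $1/(6(t+2))$. On average over $p$, and hence for some $p$,

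$$
\mathbb E[f_T^+-f(\hat s_T)]\ge\frac1T\Big(\sum_{t\le T}\frac1{12(t+2)}-\frac14\Big)\ge\frac{\ln(T/3)-3}{12T}.\qquad∎
$$
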